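# Best Arm Identification over Noisy Command Channels at the Noiseless Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence best arm identification (BAI) when a learner instructs a remote agent over a noisy channel. The learner sees the rewards, but never the channel outputs or the arms pulled. We show that channel noise costs nothing to first order. We give an explicit protocol, which does not know the channel, whose error probability is at most δ over every channel, including an adversarial one. Over every discrete memoryless channel of positive Shannon capacity, its expected stopping time is $(1+o(1))T^\star(\boldsymbol\mu)\log(1/\delta)$, the optimum for the noiseless problem. Earlier guarantees either lose a channel-dependent multiple of $\log(1/\delta)$ or require positive zero-error capacity. We also disprove the conjecture of Reddy, Karthik and Tan that repeating the last received arm is the best strategy in their family of agents for the erasure channel. With two arms, gap Δ and erasure probability ε, that strategy attains the noiseless optimum if and only if $\Delta^2\le 8\log(1/\varepsilon)$. Just beyond this threshold, it is strictly better to stop repeating after a large fixed number of erasures.**

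## I. Introduction

In fixed-confidence BAI, a learner samples $K$ arms sequentially and must name the arm of largest mean, with error probability at most $\delta$. The problem goes back to Chernoff's sequential design of experiments [1], and its asymptotic complexity is known exactly. Garivier and Kaufmann [2] showed that the optimal expected number of samples grows as $T^\star(\boldsymbol\mu)\log(1/\delta)$, for an explicit function $T^\star$ of the means.

This theory assumes that the learner knows which arm produced each reward. We ask what it costs to lose that knowledge.

### A. Motivation and Problem Setup

Reddy, Karthik and Tan [3] introduced BAI with arm erasures. A *learner* sends arms to an *agent*, such as a drone, over an erasure channel without feedback. Their agents respond to an erasure by pulling a random arm or by repeating the last arm received. They also define a family between these two, in which the agent repeats for at most $R$ consecutive erasures. They ask which agent is fastest and what the complexity is as $\delta\downarrow0$, and they conjecture that $R=\infty$ is best within the family.

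We address the underlying question for all agents and all discrete memoryless channels (DMCs): how much time must be lost because commands are unreliable?

### B. Analytical Challenges and Contributions

Optimal sampling proportions depend on the means, so they have to be communicated to the agent. A misunderstood command makes the learner attribute rewards to the wrong arms. The natural remedy is to deliver commands with error probability below $\delta$. Over an erasure channel, however, a block code needs at least $\log(1/(2\delta))/\log(1/\varepsilon)$ channel uses to deliver even one bit this reliably. For $\varepsilon$ close to 1, this is far more than $T^\star(\boldsymbol\mu)\log(1/\delta)$.

Our approach makes decoding errors harmless. The sampling plan determines the *order* of the pulls, in such a way that under any other plan all arms appear tied. A correct test must already guard against ties, so guarding against decoding errors costs almost nothing. Our results are as follows.

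1) **Every DMC of positive capacity has the noiseless complexity** $T^\star(\boldsymbol\mu)$ (Theorem 5). One protocol achieves this for all such channels and all instances, and it remains correct over arbitrary channels. The bound is non-asymptotic, and the channel enters only through an additive term. Positive capacity cannot be dispensed with (Proposition 2).

2) **The repeating agent has a sharp threshold** (Theorem 7). With two arms, it attains $T^\star(\boldsymbol\mu)$ exactly when $\Delta^2\le8\log(1/\varepsilon)$. In a range beyond the threshold, every large finite $R$ is strictly better than $R=\infty$. This disproves the conjecture of [3].

### C. Related Works

Arm erasures were first studied for regret minimisation [4], [5]. For BAI, the bounds in [3] lose a factor $(1-\varepsilon)^{-2}$ for the random agent, and contain a term of order $K\log(1/\delta)/\log(1/\varepsilon)$ for the repeating agent.

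The closest work is by Karakas, Hanna, Yang and Fragouli [6], who consider general DMCs and agents that execute multi-round plans. When the *zero-error* capacity is positive, they match the bound for noiseless successive elimination up to an additive term. This condition excludes the erasure channel and the binary symmetric channel. We need only positive Shannon capacity, and we obtain the optimal constant.

Several of our ingredients are borrowed. The sampling proportions and the pairwise statistic come from [2], and estimated proportions are used in batches in [7]. Our schedules combine polynomial hashing, familiar from message authentication [8], with the classical finite-field construction of orthogonal arrays [9]. Checking a system through a signature placed in its inputs is the idea behind watermarking in control [10], although our schedules need no secret. We accumulate evidence with test supermartingales [11].

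## II. Preliminaries

Arm $a\in[K]$, where $K\ge2$, yields independent $\mathcal N(\mu_a,1)$ rewards. An *instance* is a vector $\boldsymbol\mu\in\mathbb R^K$ with a unique best arm $a^\star$.

At time $t=1,2,\dots$, the learner sends a letter from a finite alphabet $\mathcal U$, and the agent receives a letter from a finite alphabet $\mathcal V$. The agent pulls an arm based on the letters received so far. The learner observes only the reward $X_t$. As in the strategies of [3], [6], the agent does not use the rewards, since otherwise it could solve the problem alone.

A DMC is a transition matrix $W(v|u)$. Its Shannon capacity is positive if and only if
$$\gamma(W):=\max_{u,u',v}|W(v|u)-W(v|u')|>0.$$
An *arbitrary channel* may choose each output using the protocol, the instance, the current input and the entire past.

A *protocol* consists of a policy for the learner and a rule for the agent. It is *δ-probably correct* (δ-PC) over a channel if, on every instance, its stopping time $\tau$ is finite almost surely and its answer $\hat a$ satisfies $\mathbb P_{\boldsymbol\mu}(\hat a\ne a^\star)\le\delta$.

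For a probability vector $w$, an arm $b$ and $y\in\mathbb R^K$, let
$$\rho_{ba}(w):=\sqrt{\frac{w_bw_a}{w_b+w_a}},\qquad d_b(w,y):=\min_{a\ne b}\rho_{ba}(w)(y_b-y_a),$$
with $0/0:=0$. Since $\rho_{ba}\le1/2$, the map $y\mapsto d_b(w,y)$ is 1-Lipschitz in the maximum norm. The characteristic time of [2] is
$$T^\star(\boldsymbol\mu)=2/(d^\star)^2,\qquad d^\star:=\max_w d_{a^\star}(w,\boldsymbol\mu).$$

Both of our algorithms run in rounds of deterministic lengths $n_j$. Let $t_j:=n_1+\dots+n_j$, and let $\mathcal F_j$ contain everything that happens up to time $t_j$. Round $j$ awards a *score* $G_j^b$ to each arm $b$. The *score rule* stops after the first round in which some arm's total score reaches $\beta:=\log(2K/\delta)$, and it outputs such an arm.

**Lemma 1:** The score rule has the following properties.

1) If $\mathbb E[e^{G_j^b}\mid\mathcal F_{j-1}]\le1$ for all $j$ and all $b\ne a^\star$, it errs with probability at most $\delta/2$.

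2) Let $g,\kappa>0$ and $0<\alpha<1/3$. Suppose that $G_j^{a^\star}\ge gn_j\mathbf 1_{E_j}-\kappa$ for all $j$, where $E_j\in\mathcal F_j$. Suppose also that for $j\ge j_0$,
$$\mathbb P(E_j\mid\mathcal F_{j-1})\ge1-\alpha,\qquad n_j\le\alpha t_j,\qquad \kappa\le\alpha gn_j.$$
Then $(1-3\alpha)\mathbb E[\tau]\le(\beta+\kappa j_0)/g+2t_{j_0}$.

*Proof:* For 1), the exponential of the total score of $b\ne a^\star$ is a nonnegative supermartingale starting at 1. It reaches $e^\beta$ with probability at most $\delta/(2K)$.

For 2), let $\nu$ be the minimum of the stopping round and a fixed integer. Since $\sum_{j<\nu}G_j^{a^\star}<\beta$,
$$g\sum_{j\le\nu}n_j\mathbf 1_{E_j}\le\beta+\kappa\nu+gn_\nu\le\beta+\kappa j_0+2\alpha gt_\nu+gt_{j_0}.$$
As $\{\nu\ge j\}\in\mathcal F_{j-1}$, the left side has mean at least $g((1-\alpha)\mathbb E[t_\nu]-t_{j_0})$. Rearrange and let the fixed integer grow. ∎

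## III. Coded Arm Sampling by Agent over a General Channel

We begin with the limits that apply to every protocol.

**Proposition 2:** Fix a DMC and a family of protocols, indexed by $\delta$, that are δ-PC over it.

1) On every instance, $\mathbb E_{\boldsymbol\mu}[\tau]\ge T^\star(\boldsymbol\mu)\log(1/(4\delta))$.

2) If the capacity is zero, then for each $M>0$ some permutation $\boldsymbol\mu$ of $(1,0,-M,\dots,-M)$ satisfies $\limsup_{\delta\downarrow0}\mathbb E_{\boldsymbol\mu}[\tau]/\log(1/\delta)\ge2K$.

The instances in 2) have $T^\star\to8$ as $M\to\infty$. Zero capacity can therefore cost a factor of order $K$.

*Proof:* By [2, Theorem 1], the inequality in 1) holds for every δ-PC policy that pulls the arms directly. Such a policy can simulate the channel and the agent.

For 2), the agent's pulls are unaffected by the instance and the learner. Let $N_{ab}(n)$ be the expected number of pulls of $a$ or $b$ in the first $n$ steps, with the agent continuing after $\tau$. Put $L:=\log(1/\delta)$.

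Compare the permutation having $(\mu_a,\mu_b)=(1,0)$ with the instance in which these two means are $(\frac12-s,\frac12+s)$. Apply data processing to the event $\{\tau\le n,\hat a=a\}$ and let $s\downarrow0$. This gives
$$(\mathbb P_{\boldsymbol\mu}(\tau\le n)-\delta)L-\log2\le N_{ab}(n)/8.$$
The average of $N_{ab}(n)$ over pairs is $2n/K$. Hence the average of $\mathbb P_{\boldsymbol\mu}(\tau>n)$ is at least $1-n/(4KL)-o(1)$, uniformly in $n$. Summing over $n<4KL$ shows that the average of $\mathbb E_{\boldsymbol\mu}[\tau]$ is at least $(2K-o(1))L$. ∎

### A. The Rotate-and-Stop Protocol

Fix $\eta\in(0,1/36]$ and a prime $q\in[K/\eta,2K/\eta]$. A *plan* is a vector $k$ of $K$ positive integers with sum $q$. It represents the sampling proportions $k/q$.

Split $\mathbb F_q=\{0,\dots,q-1\}$ into consecutive intervals $I_1(k),\dots,I_K(k)$ of lengths $k_1,\dots,k_K$. For $(x,y,z)\in\mathbb F_q^3$, define
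$$f_k(x):=\sum_{a=1}^Kk_ax^{a-1},\qquad \sigma_k(x,y,z):=a\ \text{ if }\ z+yf_k(x)\in I_a(k),$$
with arithmetic in $\mathbb F_q$. As $z$ varies, the schedule $\sigma_k$ lists each arm $a$ exactly $k_a$ times, in an order rotated by $yf_k(x)$. We call the triples with first coordinate $x$ *block $x$*.

**Lemma 3:** Let $k\ne k'$ be plans. For all but at most $K-1$ values of $x$, and for all arms $a,a'$,
$$\#\{(y,z):\sigma_k(x,y,z)=a,\ \sigma_{k'}(x,y,z)=a'\}=k_ak'_{a'}.$$

*Proof:* The entries of a plan lie in $\{1,\dots,q-1\}$, so $f_k-f_{k'}$ is a nonzero polynomial of degree at most $K-1$. If $x$ is not one of its roots, the linear map $(y,z)\mapsto(z+yf_k(x),\,z+yf_{k'}(x))$ is a bijection of $\mathbb F_q^2$. The set in question is the preimage of $I_a(k)\times I_{a'}(k')$. ∎

A plan can be written in $B:=K\lceil\log_2q\rceil$ bits. It will be enough to deliver these bits with error probability $\eta$. Put
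$$\Lambda:=\log(2B|\mathcal U||\mathcal V|/\eta),\qquad m(W):=B|\mathcal U|\lceil9\Lambda/\gamma(W)^2\rceil.$$

**Lemma 4:** For each $n$ there is a length-$n$ code for $B$ bits, not depending on $W$, whose maximal error probability is at most $\eta$ over every DMC with $m(W)\le n$.

*Proof:* Give each bit $|\mathcal U|$ segments of length $s:=\lfloor n/(B|\mathcal U|)\rfloor$. (If $s=0$, there is nothing to prove.) For a 1, fill each segment with a different input letter. For a 0, fill all segments with the same letter.

Let $\zeta:=\sqrt{\Lambda/(2s)}$. The decoder declares 1 if the frequency of some output letter differs by more than $2\zeta$ between two segments. By Hoeffding's inequality, all frequencies are within $\zeta$ of their means with probability at least $1-\eta$. On this event every bit is decoded correctly, because $n\ge m(W)$ implies $4\zeta<\gamma(W)$. ∎

---

**Algorithm 1** Rotate-and-Stop

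**Input:** $K,\delta,\eta$. Set $\kappa:=(q/2)\log(1/\eta)$.

**For** $j=1,2,\dots$, with $r_j:=\lceil(1+\eta)^j\rceil$ and $N_j:=r_jq^2$:

1. **Probe** ($KN_j$ steps). The agent pulls each arm $N_j$ times in a fixed order. From these rewards, the learner computes the empirical means $\hat{\boldsymbol\mu}$, an empirical best arm $b_j$, and a maximiser $\hat w$ of $d_{b_j}(\cdot,\hat{\boldsymbol\mu})$. It picks a plan with $k_a\ge\lfloor(q-K)\hat w_a\rfloor+1$ for all $a$, and sets $w:=k/q$.

2. **Send** ($KN_j$ steps). The learner sends $k$ using Lemma 4, while the agent pulls arm 1. The agent decodes a plan $k'$, using a fixed plan if the decoded bits are invalid.

3. **Execute** ($qN_j$ steps). For each $(x,y,z)$ in lexicographic order, the agent pulls arm $\sigma_{k'}(x,y,z)$ a total of $r_j$ times.

4. **Score.** The learner labels these rewards using its own schedule $\sigma_k$. Let $Y_{x,a}$ be the average of the $N_jw_a$ rewards labelled $a$ in block $x$, and let $Z_x:=\sqrt{N_j}\max\{d_{b_j}(w,Y_x),0\}$. Set
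$$G_j^{b_j}:=\frac{1-\eta}{2}\big(\text{sum of the }q-K\text{ smallest }Z_x^2\big)-\kappa,$$
and $G_j^b:=0$ for $b\ne b_j$.

5. **Stop** and output $b_j$ if its total score is at least $\beta$, or if
$$\hat\mu_{b_j}-\max_{a\ne b_j}\hat\mu_a\ge2\sqrt{\log(2Kj(j+1)/\delta)/N_j}.\tag{1}$$

---

The agent ignores the channel outside step 2, and it stores only a plan and some counters. The plan in step 1 exists because the lower bounds on the $k_a$ sum to at most $q$. Test (1) serves only to ensure termination over useless channels.

### B. Performance Characterisation

**Theorem 5:** For all $\delta\in(0,1)$ and $\eta\in(0,1/36]$, Rotate-and-Stop satisfies the following.

1) It is δ-PC over every arbitrary channel.

2) Over every DMC $W$ of positive capacity, and on every instance,
$$\mathbb E_{\boldsymbol\mu}[\tau]\le(1+36\eta)\,T^\star(\boldsymbol\mu)\log\frac1\delta+\frac{C_0H}{\eta^4}\log\frac H\eta,\tag{2}$$
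where $H:=K^3+KT^\star(\boldsymbol\mu)+m(W)$ and $C_0$ is an absolute constant.

In particular, with $\eta=\min\{1/36,(\log(1/\delta))^{-1/5}\}$, every such channel and instance satisfy
$$\lim_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{\log(1/\delta)}=T^\star(\boldsymbol\mu).\tag{3}$$

*Proof of 1):* Condition on everything before step 3 of round $j$. This fixes $b=b_j$, $k$, $k'$ and all the pulls in step 3. For $a\ne b$, define
$$\xi_{x,a}:=\sqrt{N_j}\,\rho_{ba}(w)(Y_{x,b}-Y_{x,a}).$$
Whatever $k'$ is, these variables are Gaussian with variance 1, and different blocks are independent. Also, $Z_x=\max\{\min_{a\ne b}\xi_{x,a},0\}$.

Suppose that $b\ne a^\star$. If $k'=k$, every $\xi_{x,a^\star}$ has negative mean. If $k'\ne k$, Lemma 3 shows that in all but at most $K-1$ blocks,
$$\mathbb E[Y_{x,a}]=\frac1q\sum_{a'}k'_{a'}\mu_{a'}\quad\text{for every }a.\tag{4}$$
All arms appear tied in these blocks, and $\xi_{x,a^\star}$ has mean zero.

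In either case there is a set of $q-K$ blocks, fixed by the conditioning, on which $Z_x\le|\xi_{x,a^\star}-\mathbb E[\xi_{x,a^\star}]|$. The sum in step 4 is at most the sum over this set. A standard Gaussian $\xi$ satisfies $\mathbb E[e^{(1-\eta)\xi^2/2}]=\eta^{-1/2}$, so
$$\mathbb E[e^{G_j^b}]\le\eta^{-(q-K)/2}e^{-\kappa}\le1.$$
Arms other than $b_j$ score zero. Lemma 1 therefore bounds the error probability of the score rule by $\delta/2$.

The probe is unaffected by the channel. A given $b\ne a^\star$ passes test (1) in round $j$ with probability at most $\delta/(2Kj(j+1))$, and these probabilities sum to at most $\delta/2$. Finally, the threshold in (1) tends to zero and $\hat{\boldsymbol\mu}\to\boldsymbol\mu$ in probability. Hence $\tau$ is finite almost surely.

*Proof of 2):* Test (1) can only shorten the run, so we ignore it. Let $\theta:=\sqrt{2\log(2qK/\eta)}$, and let $j_0$ be the least $j$ with
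$$(1+\eta)^j\ge s_0:=\max\Big\{3,\ \frac{\theta^2T^\star}{2\eta^2q^2},\ \frac{m(W)}{Kq^2}\Big\}.$$
For $j\ge j_0$, we have $\theta\le\eta d^\star\sqrt{N_j}$ and $KN_j\ge m(W)$.

Put $E_j:=\emptyset$ for $j<j_0$. For $j\ge j_0$, let $E_j$ be the event that
$$k'=k,\qquad\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le\theta/\sqrt{N_j},$$
and every $\xi_{x,a}$ is within $\theta$ of its conditional mean. There are $K+q(K-1)\le qK$ Gaussian conditions, each failing with probability at most $\eta/(qK)$. Together with Lemma 4, this gives $\mathbb P(E_j\mid\mathcal F_{j-1})\ge1-2\eta$.

On $E_j$, the Lipschitz property gives $\max_{w'}d_{a^\star}(w',\hat{\boldsymbol\mu})\ge(1-\eta)d^\star>0$, so $b_j=a^\star$. Since $w\ge(1-\eta)\hat w$ coordinatewise, $\rho_{a^\star a}(w)\ge(1-\eta)\rho_{a^\star a}(\hat w)$ for all $a\ne a^\star$. We obtain in turn
$$d_{a^\star}(w,\hat{\boldsymbol\mu})\ge(1-2\eta)d^\star,\qquad d_{a^\star}(w,\boldsymbol\mu)\ge(1-3\eta)d^\star,\qquad Z_x\ge(1-4\eta)d^\star\sqrt{N_j}$$
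for every $x$. The round has length $n_j=(q+2K)N_j\le(1+2\eta)qN_j$. Thus, on $E_j$,
$$G_j^{a^\star}+\kappa\ge(1-\eta)^2(1-4\eta)^2\frac{qN_j}{T^\star}\ge gn_j,\qquad g:=\frac{1-12\eta}{T^\star}.$$
Outside $E_j$, we still have $G_j^{a^\star}\ge-\kappa$.

We check the two remaining conditions of Lemma 1 with $\alpha=2\eta$. For $j\ge j_0$, writing $s=(1+\eta)^j\ge3$,
$$\frac{n_j}{t_j}\le\eta\,\frac{s+1}{s-1}\le2\eta,\qquad 2\eta gn_j\ge\frac{\eta qN_j}{T^\star}\ge\frac{q\theta^2}{2\eta}\ge\kappa.$$
The lemma gives
$$\mathbb E_{\boldsymbol\mu}[\tau]\le\frac{T^\star(\beta+\kappa j_0)}{(1-6\eta)(1-12\eta)}+\frac{2t_{j_0}}{1-6\eta}.$$
The first denominator is at least $1/(1+36\eta)$. Moreover, $j_0=O(\eta^{-1}\log(H/\eta))$, $\kappa=O(K/\eta^2)$, and
$$t_{j_0}=O\Big(\frac{q^3s_0}{\eta}\Big)=O\Big(\frac{K^3+KT^\star\log(K/\eta)}{\eta^4}+\frac{m(W)}{\eta^2}\Big).$$
This proves (2).

For fixed $K$ and $W$, the length $m(W)$ is polylogarithmic in $1/\eta$. The stated choice of $\eta$ therefore makes the last term of (2) equal to $o(\log(1/\delta))$. With Proposition 2, this yields (3). ∎

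The proofs of 1) and 2) use only independence, Gaussian tail bounds, and the inequality $\mathbb E[e^{(1-\eta)\xi^2/2}]\le\eta^{-1/2}$. Both parts therefore also hold for the 1-sub-Gaussian rewards considered in [6].

## IV. Repeating the Last Received Arm Under Erasures

We now turn to the agents of [3]. The learner sends an arm $A_t$, which is erased independently with known probability $\varepsilon\in(0,1)$.

For finite $R$, the *$R$-agent* pulls the most recent arm received at times $t-R,\dots,t$. If there is none, it pulls a fresh uniformly random arm. The *$\infty$-agent* starts on a uniformly random arm and keeps its current arm whenever a command is erased. For each of these agents, define
$$T_R(\boldsymbol\mu):=\liminf_{\delta\downarrow0}\ \inf_{\delta\text{-PC policies}}\ \frac{\mathbb E_{\boldsymbol\mu}[\tau]}{\log(1/\delta)}.$$
Proposition 2 gives $T_R\ge T^\star$.

Throughout this section, $K=2$ and $\Delta:=\mu_1-\mu_2>0$. Let $\phi$ be the standard Gaussian density, and put
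$$h:=\Delta/2,\qquad D:=\Delta^2/8=1/T^\star,\qquad c:=\log(1/\varepsilon).$$
Let $J(p)$ be the mutual information between an arm drawn with probabilities $(p,1-p)$ and its reward. Write $J:=J(1/2)>0$.

The learner faces a trade-off with the $\infty$-agent. If it switches commands often, it is often unsure which arm was pulled. If it switches rarely, the rewards can be explained by the swapped instance, with an agent that is always one switch behind. The next result makes both costs precise.

**Proposition 6:** With $C:=2\log\frac1{1-\varepsilon}+2h\sqrt{1+h^2}$,
$$\frac1{T_\infty(\boldsymbol\mu)}\le\max_{u\in[0,1]}\min\big\{D-2J\varepsilon(1-\varepsilon)u,\ c+C\sqrt u\big\}.\tag{5}$$
In particular, $T_\infty(\boldsymbol\mu)>T^\star(\boldsymbol\mu)$ whenever $c<D$.

*Proof:* Translate the rewards so that $\boldsymbol\mu=(h,-h)$, and label the arms $\pm1$. Let $S_t$ be the pulled arm, with $S_0$ uniform, so that $X_t$ has mean $hS_t$ given $S_t$. Take a δ-PC policy with $\delta<1/4$ and $n:=\mathbb E_{\boldsymbol\mu}[\tau]<\infty$. We include its random seed in the learner's history. Let
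$$M:=\#\{t\le\tau:A_t\ne S_{t-1}\},\qquad u:=\mathbb E_{\boldsymbol\mu}[M]/n.$$

The event of stopping and naming the first arm has probability at most $\delta$ under $(-h,h)$. The same holds under $(0,0)$, by taking the limit of the instances $(-s,s)$ over each finite horizon. By data processing, the log-likelihood ratio at time $\tau$ of $\boldsymbol\mu$ against either alternative has mean at least $\ell:=\log(1/(4\delta))$. The log-likelihood increments below have bounded conditional absolute means, so Wald's identity applies.

*The tied alternative.* Let $e_t\le\varepsilon$ be the probability that $S_t\ne A_t$, given the learner's history and $A_t$. Let $p_t$ be the corresponding conditional density of $X_t$. Both components of this mixture have divergence $D$ from $\phi$, so $\mathrm{KL}(p_t\|\phi)=D-J(e_t)$.

By concavity and symmetry of $J(\cdot)$,
$$J(e_t)\ge2J\min\{e_t,1-e_t\}\ge2J(1-\varepsilon)e_t.$$
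Since $\mathbb E_{\boldsymbol\mu}[\sum_{t\le\tau}e_t]=\varepsilon\,\mathbb E_{\boldsymbol\mu}[M]$, we get
$$\ell\le n\big(D-2J\varepsilon(1-\varepsilon)u\big).\tag{6}$$

*The swapped alternative.* Its likelihood is a sum over paths of pulled arms. Put $A_{\tau+1}:=A_\tau$ and keep only the path $s_t=-A_{t+1}$ for $0\le t\le\tau$. At time $t$, this path requires an erasure if $A_{t+1}=A_t$, and a delivery otherwise.

If $A_{t+1}\ne A_t$, then $A_{t+1}\ne S_t$ or $A_t\ne S_{t-1}$. The path therefore needs at most $2M$ deliveries, and the likelihood is at least
$$\tfrac12\,\varepsilon^\tau(1-\varepsilon)^{2M}\prod_{t\le\tau}\phi(X_t-hA_{t+1}).$$

The true likelihood is $\prod_{t\le\tau}p_t(X_t)$. In the filtration that also contains the pulled arms, the products of $p_t(X_t)/\phi(X_t-hS_t)$ form a nonnegative martingale of mean one. By Jensen's inequality, its logarithm at time $\tau$ has nonpositive mean. Consequently,
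$$\ell\le\log2+cn+2nu\log\tfrac1{1-\varepsilon}+\mathbb E_{\boldsymbol\mu}\Big[\sum_{t\le\tau}hX_t(S_t-A_{t+1})\Big].$$
At most $M+1$ terms of the last sum are nonzero, and $\mathbb E_{\boldsymbol\mu}[\sum_{t\le\tau}X_t^2]=(1+h^2)n$. By Cauchy–Schwarz, the sum has mean at most $2h\sqrt{(nu+1)(1+h^2)n}$.

Inequality (6) forces $n\to\infty$ as $\delta\downarrow0$. Hence $\ell/n\le c+C\sqrt u+o(1)$ uniformly over policies. Together with (6), this gives (5).

If $c<D$, the minimum in (5) is continuous in $u$ and is less than $D$ at every $u\in[0,1]$. Its maximum is therefore less than $D$. ∎

### A. An Alternating Policy

The following policy knows $\varepsilon$ and $R$, but not $\boldsymbol\mu$. Let $R':=R$ for finite $R$, and $R':=0$ for $R=\infty$.

In round $j$, the learner sends arm 1 for $R'+j$ steps and then arm 2 for $R'+j$ steps. It retains the last $j$ rewards from each half. To score arm $b$, call the retained rewards from the half in which $b$ was sent $Y_1,\dots,Y_j$, and call the others $Y'_1,\dots,Y'_j$.

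Let $\mathcal I_j$ be the following family of subsets of $[j]$.

- For $R=\infty$, it consists of the $j+1$ initial segments, including the empty one.
- For finite $R$, it consists of all unions of at most $j/(R+1)+1$ intervals.

Counting endpoints shows that $\omega_R:=\limsup_j j^{-1}\log|\mathcal I_j|$ tends to 0 as $R\to\infty$. Clearly $\omega_\infty=0$.

For a pair $\lambda=(\lambda_1,\lambda_2)$ with $h_\lambda:=(\lambda_1-\lambda_2)/2>0$, define
$$\psi_\lambda(y,y'):=h_\lambda(y-y')-h_\lambda^2,\qquad \pi_\lambda(y):=\frac{\phi(y-\lambda_1)}{\phi(y-\lambda_1)+\phi(y-\lambda_2)}.$$
Set $\chi_\lambda(y,y'):=\log[4\pi_\lambda(y)(1-\pi_\lambda(y'))]$ for finite $R$, and $\chi_\lambda:=0$ for $R=\infty$. Let
$$L_\lambda:=\min_{I\in\mathcal I_j}\Big[\sum_{i\notin I}\psi_\lambda(Y_i,Y'_i)+\sum_{i\in I}\big(\chi_\lambda(Y_i,Y'_i)+2c\big)\Big]-\log|\mathcal I_j|.\tag{7}$$
Enumerate the rational pairs with $\lambda_1>\lambda_2$ as $\lambda^{(1)},\lambda^{(2)},\dots$. The policy applies the score rule to
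$$G_j^b:=\log\Big(\frac12+\sum_{l\le j}2^{-l-1}\exp L_{\lambda^{(l)}}\Big).$$

To ensure termination on all instances, it also runs a sign test. Let $B_j$ indicate that the last reward in the first half of round $j$ exceeds the last reward in the second half. The policy stops if
$$\Big|\sum_{i\le j}\big(B_i-\tfrac12\big)\Big|\ge\frac2{1-\varepsilon}+\sqrt{j\log(2j(j+1)/\delta)}.$$
It then outputs arm 1 if the sum is positive, and arm 2 otherwise.

### B. Performance of the Alternating Policy

**Theorem 7:** For $K=2$, the following hold.

1) $T_\infty(\boldsymbol\mu)=T^\star(\boldsymbol\mu)$ if and only if $\Delta^2\le8\log(1/\varepsilon)$.

2) If $c\ge D-J$, then $\lim_{R\to\infty}T_R(\boldsymbol\mu)=T^\star(\boldsymbol\mu)$.

The alternating policy attains the upper bounds in both parts. Consequently, whenever $D-J\le\log(1/\varepsilon)<D$, every sufficiently large finite $R$ satisfies $T_R(\boldsymbol\mu)<T_\infty(\boldsymbol\mu)$. This range of $\varepsilon$ is nonempty for every $\Delta>0$.

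*Proof:* The lower bounds are Propositions 2 and 6. We prove that the policy is δ-PC and then bound its stopping time. All probabilities concerning round $j$ are conditional on $\mathcal F_{j-1}$.

*Validity of the scores.* Let $b$ be the worse arm. Define a random set $I\subseteq[j]$ from the erasure pattern as follows.

- For $R=\infty$, put $i\in I$ if the first $i$ commands of both halves were erased.
- For finite $R$, put $i\in I$ if both $Y_i$ and $Y'_i$ came from uniformly random pulls.

In the finite case, a delivery produces at least $R+1$ consecutive non-random pulls. The maximal intervals of $I$ are thus separated by gaps of length at least $R+1$. In both cases $I\in\mathcal I_j$, and $\mathbb P(I=I_0)\le\varepsilon^{2|I_0|}$ for each fixed $I_0$.

Given the erasure pattern and the agent's initial arm, the retained rewards are independent. If $i\notin I$, at least one of the two pulls is of the commanded arm. Since $b$ is the worse arm, the arm behind $Y_i$ is then no better than the arm behind $Y'_i$. Hence $\mathbb E[e^{\psi_\lambda(Y_i,Y'_i)}]\le1$.

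If $i\in I$ and $R$ is finite, then $Y_i$ and $Y'_i$ have the same law. Hence $\mathbb E[e^{\chi_\lambda(Y_i,Y'_i)}]=4p(1-p)\le1$, where $p=\mathbb E[\pi_\lambda(Y_i)]$. For $R=\infty$ this expectation equals 1.

Bounding the minimum in (7) by its value at $I$ gives
$$\mathbb E[e^{L_\lambda}]\le\frac1{|\mathcal I_j|}\sum_{I_0\in\mathcal I_j}\mathbb P(I=I_0)\,\varepsilon^{-2|I_0|}\le1.$$
So $\mathbb E[e^{G_j^b}]\le1$, and the score rule errs with probability at most $\delta/2$.

*The sign test.* Suppose that arm 1 is better, the other case being symmetric. Let $\Phi$ be the standard Gaussian distribution function. For finite $R$,
$$\mathbb E[B_j]-\tfrac12=(1-\varepsilon^{R+1})\big(\Phi(\Delta/\sqrt2)-\tfrac12\big)>0.$$
For $R=\infty$, we have $\mathbb E[B_j]\ge\Phi(\Delta/\sqrt2)-2\varepsilon^j$. In both cases the cumulative drift is at least $-2/(1-\varepsilon)$ and eventually grows linearly. By the Azuma–Hoeffding inequality, the test errs with probability at most $\delta/2$ and stops almost surely. The policy is therefore δ-PC.

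*Stopping time.* Assume that $c\ge D$ if $R=\infty$, and that $c\ge D-J$ otherwise. Take $b=a^\star$, and call $i$ *clean* if both pulls are of the commanded arms.

For a clean pair and $\lambda=\boldsymbol\mu$, the mean of $\psi_\lambda$ is $2D$. The mean of $\chi_\lambda+2c$ is $2c$ if $R=\infty$ and $2J+2c$ otherwise, so it is also at least $2D$.

Fix a small $\alpha>0$. By continuity, there is a rational pair $\lambda$ for which both means are at least $2D-\alpha$. It can be chosen independently of $R$. Given the pulled arms, an unclean index lowers either mean by at most a constant $C_1=C_1(\boldsymbol\mu,\lambda)$.

The expected number of unclean indices is at most $2j\varepsilon^{R+1}$ for finite $R$, and at most $2/(1-\varepsilon)$ for $R=\infty$. Take $R$ infinite or sufficiently large, and then take $j$ large. By Markov's inequality, with probability at least $1-\alpha/2$ the pulled arms are such that every bracket in (7) has conditional mean at least $j(2D-2\alpha)$.

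Given the pulled arms, each bracket is a $2h_\lambda\sqrt{2j}$-Lipschitz function of independent standard Gaussians. A function with Lipschitz constant $\Gamma$ falls $s$ below its mean with probability at most $e^{-s^2/(2\Gamma^2)}$ [12, Theorem 5.6]. The probability that some bracket falls $\alpha j$ below its mean is therefore at most
$$|\mathcal I_j|\exp\big(-\alpha^2j/(16h_\lambda^2)\big).$$
Increase $R$ if necessary so that $\omega_R<\min\{\alpha,\alpha^2/(16h_\lambda^2)\}$. For all large $j$, we then have $L_\lambda\ge j(2D-4\alpha)$ with probability at least $1-\alpha$.

Since $n_j=2(j+R')$, this event implies $G_j^{a^\star}\ge(D-3\alpha)n_j-\log2$ for large $j$. We always have $G_j^{a^\star}\ge-\log2$, and $n_j/t_j\to0$. Lemma 1 now gives
$$\limsup_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{\log(1/\delta)}\le\frac1{(1-3\alpha)(D-3\alpha)}.$$
Letting $\alpha\downarrow0$ proves both parts. ∎

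## V. Discussion and Future Work

Theorem 5 determines the asymptotic complexity of BAI over every DMC of positive capacity. It also answers the question of which agent is best, since no agent improves on Rotate-and-Stop to first order. The reason is (4): when a plan is misunderstood, the learner observes a tie, and a tie gives no evidence for any arm.

Theorem 7 shows that the repeating agent does not always reach this optimum. It also shows that $T_R$ need not converge to $T_\infty$, so the complexities of the $R$-agents do not interpolate between the two extremes as suggested in [3].

Three questions remain open.

- We have not optimised the additive term in (2), which matters at moderate $\delta$.
- For the repeating agent, we do not know the exact value of $T_\infty$ beyond the threshold, or the location of the threshold for $K\ge3$.
- Our argument relies on ties being uninformative. This fails for questions about absolute reward levels, such as whether some mean is positive. The cost of noisy commands for such questions is not determined here.

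## References

[1] H. Chernoff, "Sequential design of experiments," *The Annals of Mathematical Statistics*, vol. 30, no. 3, pp. 755–770, 1959.

[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Conference on Learning Theory*, 2016, pp. 998–1027.

[3] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," in *IEEE International Symposium on Information Theory*, 2024, pp. 2293–2298.

[4] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-arm bandits over action erasure channels," in *IEEE International Symposium on Information Theory*, 2023, pp. 1312–1317.

[5] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" arXiv:2504.20894, 2025.

[6] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

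[7] T. Jin, Y. Yang, J. Tang, X. Xiao, and P. Xu, "Optimal batched best arm identification," in *Advances in Neural Information Processing Systems*, 2024.

[8] M. N. Wegman and J. L. Carter, "New hash functions and their use in authentication and set equality," *Journal of Computer and System Sciences*, vol. 22, no. 3, pp. 265–279, 1981.

[9] A. S. Hedayat, N. J. A. Sloane, and J. Stufken, *Orthogonal Arrays: Theory and Applications*. Springer, 1999.

[10] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Allerton Conference on Communication, Control, and Computing*, 2009.

[11] A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer, "Game-theoretic statistics and safe anytime-valid inference," *Statistical Science*, vol. 38, no. 4, pp. 576–601, 2023.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
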